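# The price of a general wrapper for optimization without a metric

Claude

*Autonomous unpublished manuscript*

## Abstract

The wrapper GPO makes a hierarchical optimizer adaptive to unknown local smoothness, at the cost of a factor $\log n$ in the budget. We study how far this reduction can be improved. We consider all wrappers that choose the parameters and budgets of a subroutine, possibly adaptively, but use only the points it recommends. Our bounds concern binary partitionings and a known near-optimality dimension $d$ and constant. They are worst-case over the noise and over subroutines with a given sample complexity guarantee.

When the smoothness rate is the same at all depths, the overhead $\log n$ is optimal. When the rate may vary with the depth, subject to GPO's usual bound $D=D_{\max}>d$, the optimal overhead is $\Theta((\log n)^\kappa)$. Here $\kappa=1$ for $D<2d+2$, and $\kappa=1+1/\log_2\frac{D-d}{D-2d-2}$ for $D>2d+2$. For $d>0$, the overhead becomes $\exp(\Theta(\sqrt{\log n}))$ if the bound holds only on average, and polynomial if it is dropped. In all these cases, a direct algorithm matches the guarantee of the tuned subroutine. We also show that the $\log^2 n$ in the regret bound of PCT is attained when $D>d+2$.

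**Keywords:** continuously-armed bandits, black-box optimization, adaptivity, lower bounds

## 1. Introduction

In *global optimization*, a learner seeks the maximum of an unknown function from $n$ noisy evaluations. *Hierarchical bandits* organize this search with a tree of nested cells. They only need the function to be smooth along the branch that contains a maximizer. When this smoothness is known, HCT (Azar et al., 2014) has simple regret $O((\log n/n)^{1/(d+2)})$, where $d$ is the near-optimality dimension (Shang et al., 2019).

Unknown smoothness can be handled in a modular way. POO (Grill et al., 2015) runs about $\log n$ instances of a subroutine with different parameters. Shang et al. (2019) analyze its instantiation with HCT, called PCT. They also introduce GPO, which needs only a simple regret guarantee from its subroutine: it collects one recommendation per instance and compares these points using fresh evaluations. Both algorithms have regret $O((\log^2 n/n)^{1/(d+2)})$.

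This raises two questions. Could a better wrapper, for example one that chooses its instances sequentially, pay less? And does the reduction survive when the smoothness is described by a general sequence, as in Munos (2011), rather than by one geometric rate?

We answer both. Let $D_k$ be the number of tree levels needed for the $k$-th halving of the error around the maximizer, and let $D>d$. The table gives the factor $L_n$ in a regret of the form $(L_n/n)^{1/(d+2)}$, in the model of Section 2. The exponent $\kappa$ is the one in the abstract.

| Smoothness | Tuned subroutine, or direct algorithm | Best general wrapper |
|---|---|---|
| $D_1=D_2=\dots\le D$ | $O(\log n)$ | $\Theta(\log^2 n)$ |
| all $D_k\le D$, with $D\ne 2d+2$ | $O(\log n)$ | $\Theta((\log n)^{1+\kappa})$ |
| $D_1+\dots+D_k\le Dk$, with $d>0$ | $O(\log^2 n)$ | $\exp(\Theta(\sqrt{\log n}))$ |
| arbitrary $D_k$, with $d>0$ | $O(\log^2 n)$ | $n^{\Theta(1)}$ |

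The upper bound in the first row is the rate of GPO. The second row is our main result. For $d=0$ and the value $\rho_{\max}=0.9$ used by Shang et al. (2019), it gives $\kappa\approx2.91$.

The lower bounds we know of concern other difficulties. Bubeck et al. (2011) and Fiegel et al. (2020) identify powers of $n$ that are unavoidable even with known smoothness. Locatelli and Carpentier (2018) and Hadiji (2019) establish a polynomial cost of adaptation for *cumulative* regret. For simple regret, StroquOOL (Bartlett et al., 2019) adapts up to logarithmic factors without calling a subroutine. Our bounds measure the cost of *modularity*, and they separate wrappers from direct algorithms.

Two older ideas enter the proofs. Examining the sequence of calls made while all runs fail is familiar from restart strategies (Luby et al., 1993). The exponent $\kappa$ comes from adapting the zigzag packings and corridor coverings of Kolmogorov and Tikhomirov (1959) to corridors of growing width.

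**Paper outline** Section 2 defines the function classes and the wrappers. Section 3 gives the subroutine and the functions behind our lower bounds. Section 4 treats constant rates, including PCT, and Section 5 treats rates that vary with the depth. Two proofs are deferred to the appendices.

## 2. Smoothness assumptions and wrappers

Let $f:\mathcal X\to[0,1]$ attain its maximum $f^\star$, and call $\Delta(x)\triangleq f^\star-f(x)$ the *gap* of $x$. Evaluating $x$ gives a reward in $[0,1]$ whose conditional mean given the past is $f(x)$. After at most $n$ evaluations, the learner returns $x(n)$ and suffers the *simple regret* $S_n\triangleq\Delta(x(n))$.

Throughout, we fix $d\ge0$, $D>d$ and $C\ge4^{D+1}$, and write
$$a\triangleq d+2,\qquad \Gamma\triangleq D-d .$$
Constants in asymptotic notation may depend on $d,D,C$ and on the constant $\alpha$ below. The symbol $\log$ denotes the natural logarithm.

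### 2.1. Covering tree and schedules

We are given a binary hierarchical partitioning of $\mathcal X$ into nonempty cells. Each cell $w$ has a representative $x_w\in w$. Let $\mathcal N_h(\varepsilon)$ count the cells of depth $h$ on which $\sup f\ge f^\star-\varepsilon$. For $h\le h'$,
$$\mathcal N_h(\varepsilon)\le\mathcal N_{h'}(\varepsilon)\le2^{h'-h}\mathcal N_h(\varepsilon).\tag{1}$$

A *schedule* is a finite or infinite sequence of integers $0=p_0<p_1\le p_2\le\cdots$.

**Assumption 1 (local smoothness along a schedule)** *There is a maximizer $x^\star$ such that, for every index $k$ of the schedule, $\Delta\le2^{-k}$ on the cell of depth $p_k$ containing $x^\star$.* We then call $p$ *valid* for $f$.

**Definition 1** *For an infinite schedule $p$, the class $\mathcal F(p)$ consists of the functions for which $p$ is valid and*
$$\mathcal N_{p_k}(6\cdot2^{-k})\le C2^{dk}\qquad\text{for all }k\ge1 .$$

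Write $p_k=1+\lfloor D_1+\dots+D_k\rfloor$ for $k\ge1$, with *rates* $D_i\ge0$. Taking unions of the classes $\mathcal F(p)$, we obtain four nested classes:

- $\mathcal F_{\rm const}$, where the rates have a common value in $(0,D]$;
- $\mathcal F_{\rm var}$, where $D_k\le D$ for all $k$;
- $\mathcal F_{\rm avg}$, where $D_1+\dots+D_k\le Dk$ for all $k$;
- $\mathcal F_{\rm all}$, where the rates are arbitrary.

The class $\mathcal F_{\rm const}$ falls within the setting of Shang et al. (2019). They assume $\Delta\le\nu\rho^h$ on the optimal cell of depth $h$, and $\mathcal N_h(3\nu\rho^h)=O(\rho^{-dh})$. Take $\rho=2^{-1/D_1}$. For $p_k\le h<p_{k+1}$, we have $\rho^h\le2^{-k}\le2\rho^h$ and $h-p_k\le D$. By (1), their conditions hold with $\nu=2$ and constant $2^DC$. Our $D$ is their $D_{\max}$, that is, $\rho_{\max}=2^{-1/D}$.

Even arbitrary schedules cannot grow too fast. For $f\in\mathcal F(p)$, Definition 1 counts all descendants at depth $p_k$ of the optimal cell of depth $p_{k-1}$. Hence
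$$p_k-p_{k-1}\le dk+\log_2C.\tag{2}$$

### 2.2. Subroutines and wrappers

A *subroutine* receives a schedule $t$ and a budget $m\ge2$. It makes at most $m$ evaluations and recommends a point. The cost of evaluating the near-optimal cells to the precision prescribed by $t$, down to accuracy $2^{-J}$, is measured by
$$W_J(f,t)\triangleq\sum_{k=1}^J(t_k-t_{k-1}+1)\,\mathcal N_{t_k}(6\cdot2^{-k})\,4^k .$$
Fix a constant $\alpha\ge34$.

**Definition 2** *A subroutine is* admissible *if its recommendation has expected gap at most $\alpha2^{-J}$ whenever $t$ is valid for $f$, has length at least $J\ge1$, and $m\ge\alpha W_J(f,t)\log m$.*

Given the true schedule and budget $n$, an admissible subroutine has regret $O((\log n/n)^{1/a})$ on $\mathcal F_{\rm var}$. By (2), it has regret $O((\log^2n/n)^{1/a})$ on $\mathcal F_{\rm all}$.

It also has the rate that GPO requires of a subroutine given $(\nu,\rho)$. Indeed, the schedule $t_k=\min\{h\ge1:\nu\rho^h\le2^{-k}\}$ has bounded increments, and applying (1) from depth $t_{k-1}-1$ gives $W_J=O(2^{aJ})$, with a constant depending on $(\nu,\rho)$.

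**Definition 3** *A* wrapper *performs a sequence of operations of two kinds, of total cost at most $n$:*

1. *call the subroutine with any schedule and any budget $m$, at cost $m$, and observe only the recommended point;*
2. *evaluate a previously recommended point, at cost one.*

*It may be randomized and adaptive, and it knows $n,d,C,D$ and the subroutine. It must return one of the recommended points.*

GPO is such a wrapper. The restriction to recommended points is needed, since otherwise a wrapper could ignore the subroutine and do the search itself. The best guarantee that a general wrapper can offer is
$$\mathfrak S_n(\mathcal F)\triangleq\sup_{\substack{\text{partitioning,}\\ \text{admissible subroutine}}}\ \inf_{\text{wrapper}}\ \sup_{f\in\mathcal F,\ \text{noise}}\mathbb E[S_n].$$

## 3. A subroutine that is hard to wrap

All our lower bounds on $\mathfrak S_n$ use the same subroutine, `Elim`. It is successive elimination (Even-Dar et al., 2006) carried out level by level, much like the subroutine of Locatelli and Carpentier (2018).

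### 3.1. Description of `Elim`

The operation $\mathtt{Filter}(A,j)$ evaluates the representative of each cell in $A$ exactly $\lceil16\cdot4^j\log m\rceil$ times. It keeps the cells whose empirical mean is within $\frac32\,2^{-j}$ of the largest one.

> **Algorithm 1: `Elim`**
>
> **Input:** schedule $t$, budget $m$. **Initialize:** $A\leftarrow\{\mathcal X\}$.
>
> For each stage $k=1,2,\dots$:
>
> 1. Repeat $t_k-t_{k-1}$ times: $A\leftarrow\mathtt{Filter}(\text{children of }A,\ k-1)$.
> 2. $A\leftarrow\mathtt{Filter}(A,k)$.
>
> Stop when the schedule ends or the next filter would exceed the budget.
>
> **Return** the representative of the leftmost cell of $A$.

Call a run *accurate* if every empirical mean in every $\mathtt{Filter}(\cdot,j)$ has error at most $2^{-j}/4$. A run computes at most $m/2$ means, so by Hoeffding's inequality it is accurate with probability at least $1-1/m$. In an accurate run, $\mathtt{Filter}(A,j)$ has two properties:

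- **(F1)** It keeps every cell whose representative has value within $2^{-j}$ of the best representative in $A$.
- **(F2)** It removes every cell whose representative is more than $2\cdot2^{-j}$ below the best one.

**Lemma 4** *`Elim` is admissible.*

**Proof** Consider an accurate run with a valid schedule. Each $\mathtt{Filter}(\cdot,j)$ acts at depth at least $t_j$. By (F1), it keeps the optimal cell, and by (F2), the surviving representatives have gap at most $3\cdot2^{-j}$. Thus $|A|\le\mathcal N_{t_k}(6\cdot2^{-k})$ throughout stage $k$, and the first $J$ stages cost at most $34W_J\log m$. If the budget covers this amount, the output has gap at most $3\cdot2^{-J}$. Inaccurate runs add at most $1/m\le2^{-J}$ to the expectation. ∎

### 3.2. Analysis of `Elim` on functions with two peaks

Take $\mathcal X=\{0,1\}^{\mathbb N}$. The cell $[w]$ consists of the sequences starting with the word $w$, and its representative is $w0^\infty$. Our functions have a narrow optimal peak at $1^\infty$ and a slightly lower *decoy* peak at $x^0\triangleq0^\infty$. A schedule that is too shallow loses the optimal peak. A schedule that is too deep spends its budget around the decoy.

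Fix $J\ge1$. Let $0=b_0\le b_1\le\cdots$ be real numbers such that, with $b_{-1}=0$,
$$dk+b_k\to\infty,\qquad b_k-b_{k-2}\le dk+2\Gamma\quad(k\ge1).\tag{3}$$
For $k\ge1$, set $p_k=1+\lfloor dk+b_k\rfloor$ and $q_k=1+\lfloor b_{k+2}\rfloor$. The rates of $p$ are $D_k=d+b_k-b_{k-1}$. Define $f_b=1-\Delta$, where $\Delta$ takes values in $\{1,\frac12,\frac14,\dots\}\cup\{0\}$ and
$$\{\Delta\le2^{-k}\}=\begin{cases}[1^{p_k}]\cup[0^{q_k}]&\text{if }1\le k\le J,\\ [1^{p_k}]&\text{if }k>J.\end{cases}$$
In particular, $f_b^\star=1$ and $\Delta(x^0)=2^{-J}$ for every $b$.

**Lemma 5** *We have $f_b\in\mathcal F(p)$.*

**Proof** The schedule is valid by construction. For $k\ge3$, a gap of at most $6\cdot2^{-k}$ is at most $2^{-(k-2)}$. Hence, by (3),
$$\mathcal N_{p_k}(6\cdot2^{-k})\le2^{p_k-p_{k-2}}+2^{p_k-q_{k-2}}\le2^{dk+2D+1}+2^{dk+1}\le C2^{dk}.$$
For $k\le2$, we have $b_k\le2D$, so there are only $2^{p_k}\le C2^{dk}$ cells at depth $p_k$. ∎

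Write the budget of a call as $m=J2^{aJ+s}$ with $s\in\mathbb R$. We say that the call $(t,m)$ *fits* $b$ if $t$ has length at least $J$ and
$$b_{k-1}-d\ \le\ t_k-dk\ \le\ b_{k+1}+a(J-k)+s\qquad(1\le k\le J).\tag{4}$$
The schedule must therefore stay in a corridor that widens towards coarse scales. Doubling the budget widens this corridor by only one level.

**Lemma 6** *On $f_b$, an accurate run of a call that does not fit $b$ returns $x^0$.*

**Proof** Suppose that an accurate run returns another point. The leftmost cell, whose representative is $x^0$ at every depth, was then removed by some $\mathtt{Filter}(A,j)$. By (F1), some $w\in A$ has $\Delta(x_w)<2^{-J}-2^{-j}$. Consequently $j>J$, the first $J$ stages were completed earlier, and $w$ starts with $1^{p_{J+1}}$.

Fix $k\le J$ and let $A_k$ be the input of the last filter of stage $k$. This filter keeps both the leftmost cell and the ancestor of $w$ at depth $t_k$. If $t_k<p_{k-1}$, that ancestor is $[1^{t_k}]$, and its representative has gap at least $4\cdot2^{-k}$. Since $\Delta(x^0)\le2^{-k}$, this contradicts (F2). Thus $t_k\ge p_{k-1}\ge d(k-1)+b_{k-1}$, which is the left inequality in (4).

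All earlier filters have index at most $k-1$. Let $q=1+\lfloor b_{k+1}\rfloor$. Any cell meeting $[0^q]$ has its representative in $[0^q]$, where the gap is at most $2^{-(k-1)}$. By (F1), no such cell has been removed, so $|A_k|\ge2^{t_k-q}$. Completing stage $J$ requires $m\ge4^J$, and hence $\log m\ge J$. Therefore
$$m\ge16\cdot4^k|A_k|\log m\ge J\,2^{2k+t_k-b_{k+1}},$$
which is the right inequality in (4). ∎

**Lemma 7** *Let $\mathcal B$ be a finite nonempty set of sequences satisfying (3). Suppose that, for every $s$, every call with budget $J2^{aJ+s}$ fits at most $2^s|\mathcal B|/\Lambda$ of them. If $n\le\frac12\Lambda J2^{aJ}$, then every wrapper around `Elim` has $\mathbb E[S_n]\ge2^{-J-1}$ on some $f_b$, $b\in\mathcal B$, with noiseless rewards.*

**Proof** Fix the random seed of the wrapper. Answer all its calls by $x^0$ and all its evaluations by $1-2^{-J}$. This produces a list of calls that does not depend on $b$, with $\sum_j2^{s_j}\le n/(J2^{aJ})\le\Lambda/2$. At least half of $\mathcal B$ is fitted by none of these calls. For such $b$, Lemma 6 and induction show that our answers are the true ones, so the wrapper returns $x^0$. Average over $b$ and the seed. ∎

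The absence of noise only serves to make calls with small budgets accurate. Suppose instead that `Elim` uses $\log n$ in place of $\log m$. Then all runs are simultaneously accurate with probability at least $1-1/n$. The same proof gives $\mathbb E[S_n]\ge(\frac12-\frac1n)2^{-J}$ for Bernoulli rewards, once we include in the seed the wrapper's evaluations of $x^0$, whose law does not depend on $b$.

## 4. Optimality of GPO for a constant rate

### 4.1. GPO with a general grid

All our upper bounds on $\mathfrak S_n$ use the scheme of Shang et al. (2019), changing only its grid. A *grid* is a set $\mathcal Y$ of $M$ sequences $0=y_0\le y_1\le\dots\le y_J$.

> **Algorithm 2: GPO with grid $\mathcal Y$**
>
> Set $m=\lfloor n/(2M)\rfloor$. For each $y\in\mathcal Y$, call the subroutine with budget $m$ and schedule $t_k=1+\lfloor dk+y_k\rfloor$, $1\le k\le J$. Evaluate each recommendation $m$ times.
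>
> **Return** the recommendation with the largest empirical mean.

To a function with rates $(D_i)$, associate the nondecreasing sequence
$$\bar b_k\triangleq\max_{0\le j\le k}\ \sum_{i=1}^j(D_i-d).$$

**Proposition 8** *Suppose that some $y\in\mathcal Y$ has increments at most $L$ and satisfies*
$$y_k\ge\bar b_k\quad(k\le J),\qquad\sum_{k=1}^J2^{\,y_k-\bar b_k-a(J-k)}\le Q.\tag{5}$$
*If $n\ge2$ and $n\ge8\alpha C(d+L+2)MQ\,2^{aJ}\log n$, then Algorithm 2 with any admissible subroutine has $\mathbb E[S_n]\le(\alpha+2)2^{-J}$.*

**Proof** The schedule of $y$ satisfies $t_k\ge p_k$, so it is valid. Let $j$ attain the maximum defining $\bar b_k$. Then $p_j\ge dj+\bar b_k$, and (1) gives
$$\mathcal N_{t_k}(6\cdot2^{-k})\le2^{t_k-p_j}\mathcal N_{p_j}(6\cdot2^{-j})\le C2^{t_k-\bar b_k}\le2C\,2^{dk+y_k-\bar b_k}.$$
Hence $W_J\le W\triangleq2C(d+L+2)Q2^{aJ}$. Since $m\ge n/(4M)\ge\alpha W\log n$, this call has expected gap at most $\alpha2^{-J}$.

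The final selection loses at most twice the largest error among the $M$ empirical means. By the sub-Gaussian maximal inequality, this loss has expectation at most $\sqrt{2\log(2M)/m}$. As $2M\le n$ and $m\ge4^J\log n$, it is at most $2\cdot2^{-J}$. ∎

To derive rates, we apply Lemma 7 with the smallest $J$ that its condition allows, and Proposition 8 with the largest. In every application, $J=\Theta(\log n)$. In particular, $\Lambda=\Omega(J^\kappa)$ gives a lower bound of order
$$\big((\log n)^{1+\kappa}/n\big)^{1/a},$$
and $M=O(J^\kappa)$ with $L,Q=O(1)$ gives an upper bound of the same order.

### 4.2. Lower bounds for wrappers and for PCT

**Theorem 9** *For all $D>d\ge0$,*
$$\mathfrak S_n(\mathcal F_{\rm const})=\Theta\Big((\log^2n/n)^{1/(d+2)}\Big).$$

**Proof** Suppose that a call fits two sequences $b,b'$ with increments in $[0,\Gamma]$. By (4),
$$|b_k-b'_k|\le a(J-k)+r\quad(1\le k\le J),\qquad r\triangleq s+d+2\Gamma.\tag{6}$$
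Taking $b=b'$ and $k=J$ shows that $r\ge0$ whenever the call fits any such sequence.

Let $\mathcal B$ consist of the sequences $b_k=ik/J$, for integers $1\le i\le\Gamma J$. By Lemma 5, their functions belong to $\mathcal F_{\rm const}$. By (6) at $k=J$, a call fits at most $r+1\le2^{r+1}$ of them. Lemma 7 applies with $\Lambda=\Omega(J)$.

For the upper bound, use the grid $y_k=ik/J$, $0\le i\le\lceil\Gamma J\rceil$. Since $\bar b$ is linear with slope in $[0,\Gamma]$, some $y$ satisfies $0\le y_k-\bar b_k\le1$ for all $k\le J$. Thus $M=O(J)$ and $L,Q=O(1)$. ∎

The rate in Theorem 8 of Shang et al. (2019) is therefore the best that a general wrapper can guarantee, even with sequential choices and knowledge of $d$. This leaves open whether their bound is loose for HCT in particular. The next result, proved in Appendix A, shows that their Theorem 6 is tight too when $D>d+2$.

**Theorem 10** *Let $D>d+2$, and fix $\nu\ge2$ and $\bar\rho<1$. On the partitioning of Section 3.2, run a list of instances $\mathtt{HCT}(\nu,\rho_j)$, fixed in advance, with $\rho_j\le\bar\rho$, confidence parameters at most $n^{-1/2}$, and fixed budgets summing to at most $n$. There is an $f\in\mathcal F_{\rm const}$ on which, with noiseless rewards, every point they evaluate has gap*
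$$\Omega\Big((\log^2n/n)^{1/(d+2)}\Big).$$
*The constant may depend on $\nu$ and $\bar\rho$. In particular, this lower bound holds for PCT and GPO(HCT) with $\nu_{\max}=\nu$ and $\rho_{\max}=2^{-1/D}$.*

## 5. Rates that vary with the depth

### 5.1. The exact overhead for bounded rates

We now keep the bound $D$ but let the rate change from one scale to the next.

**Theorem 11** *Let $D>d\ge0$ with $D\ne2d+2$. Then*
$$\mathfrak S_n(\mathcal F_{\rm var})=\Theta\left(\Big(\frac{(\log n)^{1+\kappa}}{n}\Big)^{\frac1{d+2}}\right),\qquad
\kappa=\begin{cases}1&\text{if }D<2d+2,\\[1mm] 1+\Big(\log_2\dfrac{D-d}{D-2d-2}\Big)^{-1}&\text{if }D>2d+2.\end{cases}$$

For large $D$, we have $\kappa\sim D\log2/(d+2)$. The parameter $D$, which only multiplies the number of instances in GPO, thus moves into the exponent of $\log n$.

The threshold is $\Gamma=a$, where two sequences can move apart exactly as fast as the corridor (4) widens. For $\Gamma>a$, set $\lambda\triangleq\Gamma/(\Gamma-a)$, so that $\kappa=1+1/\log_2\lambda$. The proof shows that a wrapper must guess the endpoint $b_J$, and then one more bit each time the distance $J-k$ is multiplied by $\lambda$.

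**Proof of the lower bound** For $\Gamma<a$, use Theorem 9. Assume $\Gamma>a$ and define
$$u_0=0,\qquad u_i=\left\lceil\frac{\Gamma u_{i-1}+2i}{\Gamma-a}\right\rceil .$$
Then
$$\Gamma(u_i-u_{i-1})\ge au_i+2i.\tag{7}$$
Also $u_i\le\lambda u_{i-1}+1+2i/(\Gamma-a)$, so $u_i=O(\lambda^i)$. Let $I$ be the largest index with $u_I\le J/4$. Since $u_{I+1}>J/4$, we have $2^I=\Omega(J^{\kappa-1})$.

For each integer $z\in[\Gamma J/4,\Gamma J/2]$ and each $\omega\in\{0,1\}^I$, define a piecewise linear sequence $b$ as follows:

- $b_J=z$, and $b$ has slope $\Gamma$ after $J$;
- $b$ has slope $\Gamma\omega_i$ on $[J-u_i,J-u_{i-1}]$, for $1\le i\le I$;
- $b_0=0$, and $b$ is linear on $[0,J-u_I]$.

We have $b_{J-u_I}\in[0,\Gamma J/2]$ and $J-u_I\ge3J/4$, so all increments lie in $[0,\Gamma]$. By Lemma 5, this gives $\Omega(J^\kappa)$ sequences with $f_b\in\mathcal F_{\rm var}$.

Fix a call that fits at least one of them. By (6), the sequences it fits have at most $r+1$ different values of $z$. Suppose that two of them share $z$, and let $i$ be the first bit at which they differ. Their distance at $k=J-u_i$ is $\Gamma(u_i-u_{i-1})$, so (6) and (7) give $2i\le r$. A fitted sequence is therefore determined by $z$ and its bits of index at most $r/2$. The call fits at most $(r+1)2^{r/2}\le2^{r+1}$ sequences, and Lemma 7 applies with $\Lambda=\Omega(J^\kappa)$. ∎

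For $f\in\mathcal F_{\rm var}$, the increments of $\bar b$ lie in $[0,\Gamma]$. The upper bound thus follows from Proposition 8 and the next lemma.

**Lemma 12** *Let $\Gamma\ne a$. There is a grid of size $O(J^\kappa)$, with increments in $[0,\Gamma]$, such that for every sequence $\bar b$ starting at $0$ with increments in $[0,\Gamma]$, some element of the grid satisfies (5) with $Q=O(1)$.*

**Proof** We assign one of $O(J^\kappa)$ codes to each sequence, so that two sequences with the same code differ by at most $\psi(u)$ at index $J-u$, where
$$\sum_{u\ge0}2^{\psi(u)-au}<\infty .$$
For each code, the grid then contains the pointwise supremum of the sequences with that code. This supremum starts at $0$, has increments in $[0,\Gamma]$, and satisfies (5).

If $\Gamma<a$, use the code $\lfloor\bar b_J\rfloor$ and $\psi(u)=1+\Gamma u$.

If $\Gamma>a$, take $\psi(u)=2+au-\sqrt{u+1}$. Then $\psi(0)=1$ and $1\le\psi'\le a$. Let $v_0=0$, and let $v_i>v_{i-1}$ be the unique solution of
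$$\Gamma(v_i-v_{i-1})=\psi(v_i).\tag{8}$$
Set $g(u)=-\bar b_{J-u}$, interpolated linearly and constant after $J$. This function is nondecreasing and $\Gamma$-Lipschitz.

*Encoding.* The code starts with $\lfloor g(0)\rfloor$. This takes $O(J)$ values and places $g(0)$ in an interval of length $\psi(0)$.

Suppose the code so far gives $g(v)\in[c,c+\psi(v)]$, where $v=v_{i-1}$. For $u\in[v,v_i]$, put
$$P(u)=g(u)-c,\qquad R(u)=c+\psi(v)+\Gamma(u-v)-g(u).$$
Both functions are nonnegative and nondecreasing. By (8) and $\psi'<\Gamma$,
$$P(u)+R(u)=\psi(v)+\Gamma(u-v)\le\psi(v)+\psi(u).$$
If $P(u)>\psi(u)$ and $R(u')>\psi(u')$ for some $u,u'\in[v,v_i]$, this inequality would fail at $\max(u,u')$. So at least one of $P$ and $R$ is bounded by $\psi$ on the whole of $[v,v_i]$. One more bit records which one. It places $g(u)$ in a known interval of length $\psi(u)$ for every $u\in[v,v_i]$. We continue until $v_i\ge J$.

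*Number of bits.* Since $\psi(u)\ge1+u$, equation (8) gives $1+v_i\ge(1+1/\Gamma)^i$. It also gives
$$\lambda v_{i-1}\le(1+\eta_i)v_i,\qquad\eta_i=\frac{\sqrt{v_i+1}}{(\Gamma-a)v_i}.$$
The first estimate implies $\sum_i\eta_i<\infty$, so the second implies $v_i=\Omega(\lambda^i)$. The code therefore has at most $\log_\lambda J+O(1)$ bits after its first entry. The number of codes is $O(J\cdot2^{\log_\lambda J})=O(J^\kappa)$. ∎

### 5.2. Unbounded rates

Without a bound on each individual rate, no polylogarithmic overhead is possible when $d>0$.

**Theorem 13** *Let $D>d>0$. Then*
$$\mathfrak S_n(\mathcal F_{\rm avg})=n^{-1/(d+2)}\exp\big(\Theta(\sqrt{\log n})\big).$$
*Moreover, with $\gamma_-=d/(6d+7)$ and $\gamma_+=3\sqrt{d/(d+2)}$,*
$$\Omega\big(n^{-1/(d+2+\gamma_-)}\big)\le\mathfrak S_n(\mathcal F_{\rm all})\le O\big(n^{-1/(d+2+\gamma_+)}\big).$$

The proof is in Appendix B. The lower bound places $I$ optional jumps, each of height $\Theta(I)$, at the last scales. This uses $O(I^2)$ levels of the tree and forces an overhead of order $2^I$. The upper bound indexes the grid by integer partitions.

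### 5.3. A direct algorithm without the overhead

The same subroutine can tune itself if it may look at the size of its active set. Let $\ell_k$ be a known bound on $p_k-p_{k-1}$. We take $\ell_k=\lfloor D\rfloor+1$ on $\mathcal F_{\rm var}$ and, by (2), $\ell_k=\lfloor dk+\log_2C\rfloor$ on $\mathcal F_{\rm all}$. Run `Elim` once with budget $n$, and end Step 1 of stage $k$ as soon as $|A|>C2^{dk}$ or $\ell_k$ repetitions have been made. Limiting the number of cells in place of knowing the smoothness is also the principle behind StroquOOL.

**Proposition 14** *This algorithm has expected regret $O((\log n/n)^{1/(d+2)})$ on $\mathcal F_{\rm var}$ and $O((\log^2n/n)^{1/(d+2)})$ on $\mathcal F_{\rm all}$, with the respective choices of $\ell_k$.*

**Proof** Consider an accurate run, and let $t_k$ be the depth at which stage $k$ ends. We show by induction that $t_k\ge p_k$. As in Lemma 4, the induction hypothesis implies that all representatives in $A$ have gap at most $6\cdot2^{-k}$ during Step 1. If this step ends after $\ell_k$ repetitions, then $t_k\ge p_{k-1}+\ell_k\ge p_k$. Otherwise,
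$$\mathcal N_{t_k}(6\cdot2^{-k})\ge|A|>C2^{dk}\ge\mathcal N_{p_k}(6\cdot2^{-k}),$$
so $t_k>p_k$ by (1).

The realized schedule is thus valid, and the output has gap at most $3\cdot2^{-J}$ once stage $J$ is complete. By induction, each filter in stage $k$ receives at most $2C2^{dk}$ cells. The first $J$ stages therefore cost $O(\ell_J2^{aJ}\log n)$. Take the largest $J$ that the budget covers, and add $1/n$ for inaccurate runs. ∎

## 6. Discussion

GPO is an optimal general wrapper for the geometric smoothness it was designed for. Its logarithmic overhead depends on that assumption. For richer classes, the cost of modularity can be a higher power of $\log n$, then $\exp(\Theta(\sqrt{\log n}))$, and finally a power of $n$. Proposition 14 shows that these costs come from the interface, which reveals only recommended points.

Several questions remain. We do not know the exact exponent for $\mathcal F_{\rm all}$. At $D=2d+2$, Theorem 9 and the upper bound of Theorem 11 for slightly larger $D$ only determine the overhead as $(\log n)^{1+o(1)}$. Our grids for varying rates use $d$ and $C$, and we have not determined the cost of not knowing them. Finally, our lower bound for HCT itself covers only lists of instances fixed in advance.

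## References

T. M. Apostol. *Introduction to Analytic Number Theory*. Springer, 1976.

M. G. Azar, A. Lazaric, and E. Brunskill. Online stochastic optimization under correlated bandit feedback. In *International Conference on Machine Learning*, 2014.

P. L. Bartlett, V. Gabillon, and M. Valko. A simple parameter-free and adaptive approach to optimization under a minimal local smoothness assumption. In *Algorithmic Learning Theory*, 2019.

S. Bubeck, R. Munos, G. Stoltz, and C. Szepesvári. X-armed bandits. *Journal of Machine Learning Research*, 12, 2011.

E. Even-Dar, S. Mannor, and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *Journal of Machine Learning Research*, 7, 2006.

C. Fiegel, V. Gabillon, and M. Valko. Adaptive multi-fidelity optimization with fast learning rates. In *International Conference on Artificial Intelligence and Statistics*, 2020.

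J.-B. Grill, M. Valko, and R. Munos. Black-box optimization of noisy functions with unknown smoothness. In *Neural Information Processing Systems*, 2015.

H. Hadiji. Polynomial cost of adaptation for X-armed bandits. In *Neural Information Processing Systems*, 2019.

A. N. Kolmogorov and V. M. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Matematicheskikh Nauk*, 14(2), 1959.

A. Locatelli and A. Carpentier. Adaptivity to smoothness in X-armed bandits. In *Conference on Learning Theory*, 2018.

M. Luby, A. Sinclair, and D. Zuckerman. Optimal speedup of Las Vegas algorithms. *Information Processing Letters*, 47(4), 1993.

R. Munos. Optimistic optimization of a deterministic function without the knowledge of its smoothness. In *Neural Information Processing Systems*, 2011.

X. Shang, E. Kaufmann, and M. Valko. General parallel optimization without a metric. In *Algorithmic Learning Theory*, 2019.

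## Appendix A. Lower bound for PCT (proof of Theorem 10)

### A.1. Preliminaries

We use HCT as specified by Shang et al. (2019, Section 3.1), and write $\sigma_h=\nu\rho^h$. A node $w$ of depth $h$ that has been evaluated $T$ times has the value
$$U_w=\widehat\mu_w+\sigma_h+c\sqrt{\Xi/T},$$
with $U_w=+\infty$ if $T=0$. Here $c\ge2$, and $\Xi$ is the logarithmic confidence term at the last update of the node. This term is nondecreasing in time, and it is at least $\frac12\log n$ under our assumptions. A node is expanded or passed through only if $T\ge c^2\Xi/\sigma_h^2$ for the current $\Xi$.

The traversal follows the child with the largest $B$-value. At a leaf, $B=U$. At an internal node, $B$ is the minimum of $U$ and the largest $B$-value of its children.

With noiseless rewards, these rules have three consequences for nodes other than the root:

- **(H1)** Always $U_w\ge f(x_w)+\sigma_h$. If the traversal passes through $w$, then $U_w\le f(x_w)+2\sigma_h$.
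- **(H2)** An expanded node of depth $h$ has been evaluated at least $\sigma_h^{-2}\log n$ times.
- **(H3)** If the traversal passes through $w$, then every path from depth one to a leaf of the current tree contains a node with $U\le U_w$.

For (H3), note that $B$-values do not decrease along the traversal, and that $B_w\le U_w$. The $B$-value chosen at depth one is the maximum, over all such paths, of the smallest $U$-value on the path.

### A.2. Proof

Fix $\beta_0\in(2,\Gamma)$ and a large integer $J\le\log n$. Consider the $\Theta(J)$ functions $f_b\in\mathcal F_{\rm const}$ with $b_k=\beta k$, where $\beta=i/J\in[\beta_0,\Gamma]$ and $i$ is an integer. Say that an instance with budget $m=J2^{aJ+s}$ *succeeds* for $i$ if it evaluates a point of gap less than $2^{-J}$. Consider a round in which this happens.

**Step 1: The smoothness parameter is large enough.** The selected node starts with $1^{p_{J+1}}$. The traversal thus passes through $w=1^h$, where $h=p_J-1$. By (H1),
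$$U_w\le1-2^{1-J}+2\sigma_h.$$
Every node on the leftmost path has $U\ge1-2^{-J}$. Hence (H3) gives $\sigma_h\ge2^{-J-1}$.

**Step 2: The decoy has been explored.** Fix an integer $\ell$ with $\bar\rho^{\,\ell}\le1/4$, and let $h'=h-\ell$. Then $\sigma_{h'}\ge4\sigma_h\ge2^{1-J}$. Let $k\le J$ be the smallest positive integer with $2^{-k}\le\sigma_{h'}/2$. We have
$$2\cdot2^{-k}\le\sigma_{h'}\le2\nu\,2^{-k}.\tag{9}$$
Any node of depth at most $h'$ that meets $[0^{q_k}]$ has
$$U\ge1-2^{-k}+\sigma_{h'}\ge1+2\sigma_h>U_w.$$
By (H3), no such node is a leaf, so all of them have been expanded. At least $2^{h'-q_k}$ of them have depth $h'$. Since $h'=(d+\beta)J+O(1)$ and $q_k=\beta k+O(1)$, (H2) and (9) give
$$m=\Omega\big(J\,2^{aJ+(\beta-2)(J-k)}\big).$$
In other words,
$$0\le(\beta_0-2)(J-k)\le s+O(1).\tag{10}$$

**Step 3: Counting.** By (9), $h'\log_2(1/\rho)=k+O(1)$. Also $h'=dJ+i+O(1)$ and $\rho\le\bar\rho$. Therefore
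$$\left|\,i+dJ-\frac{J}{\log_2(1/\rho)}\right|=O(J-k+1).$$
Together with (10), this shows that one instance succeeds for $O(2^s)$ values of $i$. All instances together succeed for $O(n/(J2^{aJ}))$ values.

Take the smallest $J$ with $n\le c'J^22^{aJ}$, where $c'>0$ is a small constant. For large $n$, it satisfies $J\le\log n$. There is then an $i$ for which no instance succeeds, and every evaluated point has gap at least $2^{-J}=\Omega((\log^2n/n)^{1/a})$.

Finally, the parameters and budgets in PCT and GPO(HCT) do not depend on the rewards. They satisfy $\rho_j\le\rho_{\max}^{2/3}$, the confidence parameters are $O(\log n/n)$, and the output is a point evaluated by an instance. The bound thus applies to both algorithms. ∎

## Appendix B. Unbounded rates (proof of Theorem 13)

### B.1. Lower bounds

Take an integer $1\le I\le dJ/(6d+7)$ and let $G=(3a+1)I$. The bound on $I$ is equivalent to $G\le d(J-3I)$. For $\omega\in\{0,1\}^I$, set
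$$b_k=G\sum_{i=1}^I\omega_i\,\mathbf 1\{k\ge J-3i\}.$$
The jumps are at least three indices apart, and they occur at indices $k$ with $G\le dk$. Hence (3) holds.

If a call fits one of these sequences, then (4) at $k=J$ gives $s\ge-d$. Suppose that it fits two of them, $b$ and $b'$. Let $i$ be the largest index at which their bits differ, say $\omega_i=1$ and $\omega'_i=0$. For $k=J-3i+1$, inequality (4) gives
$$G=b_{k-1}-b'_{k+1}\le a(3i-1)+s+d\le3aI+s.$$
Thus $s\ge I$. As there are only $2^I$ sequences, every call fits at most $2^{s+d}$ of them. Lemma 7 applies with $\Lambda=2^{I-d}$.

For $\mathcal F_{\rm all}$, choose $I=\lfloor\gamma_-J\rfloor$. This gives the lower bound $\Omega(n^{-1/(a+\gamma_-)})$.

For $\mathcal F_{\rm avg}$, choose $I=\lfloor\sqrt{\Gamma J/(6a+2)}\rfloor$. For large $J$, this value is allowed, and $GI\le\Gamma J/2\le\Gamma(J-3I)$. Hence $b_k\le\Gamma k$ for every $k$, so $f_b\in\mathcal F_{\rm avg}$. We obtain $\Lambda=\exp(\Omega(\sqrt J))$, as required.

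### B.2. Upper bounds

Let $Z$ be an integer with $\bar b_J\le Z$ throughout the class. Given $\bar b$, set $y_0=0$ and $y_J=\lceil\bar b_J\rceil$. For $u=1,\dots,J-1$, set
$$y_{J-u}=y_{J-u+1}-a\,u\,c_u,$$
where $c_u\ge0$ is the largest integer that keeps $y_{J-u}\ge\bar b_{J-u}$. It exists because $\bar b$ is nondecreasing. Then $y$ is nondecreasing and $0\le y_k-\bar b_k\le a(J-k)+1$. So (5) holds with $Q=2J$, and we may take $L=Z$.

Moreover, $\sum_uuc_u\le Z/a$. The numbers $c_u$ are thus the multiplicities of a partition of an integer at most $Z/a$. An integer $N$ has at most $\exp(\pi\sqrt{2N/3})$ partitions (Apostol, 1976, Chapter 14). The sequences $y$ therefore form a grid of size
$$M\le(Z+1)^2\exp\big(\pi\sqrt{2Z/(3a)}\big).$$

On $\mathcal F_{\rm avg}$, take $Z=\lceil\Gamma J\rceil$. Then $M=\exp(O(\sqrt J))$, and Proposition 8 gives the first claim.

On $\mathcal F_{\rm all}$, inequality (2) gives $\bar b_J\le p_J\le dJ^2/2+O(J)$. Hence
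$$\log_2M\le\frac{\pi}{\sqrt3\,\log2}\sqrt{\frac da}\;J+O(\log J).$$
Since $\pi/(\sqrt3\log2)<3$, the condition of Proposition 8 holds for large $n$ with $J=\lfloor\log_2n/(a+\gamma_+)\rfloor$. This gives the upper bound $O(n^{-1/(a+\gamma_+)})$. ∎
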